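# Two Modes at a Time: Coherence and Simultaneous Stabilization of Linear Modes by Shrinkage-Based DeePC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled predictive control (DeePC) for piecewise affine systems has recently been formulated over a Mosaic of local data matrices, with a group lasso or elastic net penalty left to select the relevant mode. We ask which closed loops one such convex program can impose on a plant that stays in an unknown mode. We consider the regulation of controllable linear modes with noise-free data, no constraints, and a shrinkage weight proportional to the norm of the past window. The data columns of each mode may be recombined offline. We show that: $(i)$ a list of local linear gains can be implemented to any accuracy if and only if every two of them can be implemented by one linear law; $(ii)$ after whitening, and above an explicit weight, the group lasso selects only the mode that generated the window, provided the window is separated from the other modes; $(iii)$ if the past horizon is free, single-input modes can all be stabilized if and only if every two can be stabilized by a linear law, and single-output modes if and only if no convex combination of their models has a real unstable pole-zero cancellation; and $(iv)$ with at least two outputs and a long enough past horizon, generic families of any size can be stabilized. In particular, shrinkage stabilizes three first-order modes that no linear time-invariant controller stabilizes.

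## I. Introduction

Willems' fundamental lemma [1] allows a predictive controller to use recorded trajectories in place of a model. For one linear time-invariant (LTI) plant, the resulting DeePC schemes come with closed-loop guarantees [2], [3]. When the data cover several operating regimes, the controller must also decide which records to trust. Recent methods add an online step that selects columns [4], reweights them [5], or picks one of several local subspaces [6].

Giacomelli, Lopez, Formentin, Müller, and Breschi [7] examine whether the regularizer can take this decision alone. They place the Hankel matrices of the modes of a piecewise affine (PWA) system side by side in a *Mosaic*, and shrink the selectors with a group lasso (CAP-DeePC) or an elastic net (Elastic-DeePC). A solution is called *coherent* if it uses only the data of the mode that should be active. Their analysis and experiments indicate that coherence fails, in line with earlier studies of the lasso [8], [9]. They do not ask whether such a program can stabilize the modes from which it is built.

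This is a simultaneous stabilization problem. For LTI controllers and two plants, it is settled by the parity interlacing property, a sign condition on the real axis [10], [11]. For three plants, conditions on the real axis do not suffice [12], and no rational criterion exists [13] (see [14] for a survey). Generic single-input families admit a common LTI stabilizer only if there are no more plants than outputs [15]. Periodic controllers [16], discontinuous adaptive laws [17], and nonlinear state feedback [18] avoid some of these limits. A shrinkage-based DeePC law, however, is time-invariant, continuous, and odd, and it sees only a finite input/output window. We are not aware of a characterization of the families that it can stabilize.

*Contribution.* We show that shrinkage only has to reconcile the modes two at a time. In the setting of Section II, prescribed linear closed loops can be approximated by one CAP-DeePC or Elastic-DeePC program exactly when every two of them can be produced by one linear law (Theorem 1). The CAP-DeePC construction is coherent away from ambiguous windows (Proposition 1). We then determine which decay rates can be imposed on all modes at once, for single-input families, single-output families, and families whose transfer matrices differ pairwise in rank at least two (Theorem 2). In contrast with [12], conditions on the real axis are both necessary and sufficient here.

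Several ingredients are borrowed. Penalizing fitted components rather than coefficients is the idea of [19], [20]. The atomic-norm view of the lasso and the role of odd symmetry in DeePC appear in [9]. Interpolation by zero-free functions goes back to [10], and is applied to the closed-loop denominators of two plants in, e.g., [21]. Degree obstructions to stability are classical [22].

*Outline.* Section II states the problem. Section III studies coherence and the implementation of local gains, and Section IV treats stabilization. Examples and conclusions follow in Sections V and VI. The longer proofs are in the Appendix.

*Notation.* We write $[S]=\{1,\dots,S\}$, $\mathrm{col}(\cdot)$ for vertical stacking, and $\|\cdot\|$ for the Euclidean norm. The symbol $\zeta$ denotes both a complex variable and the backward shift, $\zeta w_t=w_{t-1}$. Polynomials have real coefficients unless stated otherwise. The normal rank of a rational matrix is its rank at all but finitely many points. The letter $c$ denotes a positive constant that may change from line to line.

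## II. Setting & Goal

Consider $S$ linear modes with input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$,

$$
R_i(\zeta)w_t=0,\qquad R_i=[\,-b_i\;\;a_i\,],\qquad a_i(0)=I,\qquad i\in[S]. \tag{1}
$$

Here $w_t=\mathrm{col}(u_t,y_t)\in\mathbb R^n$, $n=m+p$, and $a_i,b_i$ are polynomial matrices. As in the example of [7], there are no affine offsets. Let $\mathcal B_i$ be the set of two-sided solutions of (1), and let $\Pi=[\,I_m\;\;0\,]$.

**Assumption 1 (Controllable modes).** Each $R_i(\zeta)$ has full row rank for all $\zeta\in\mathbb C$.

Fix a prediction horizon $L\ge1$ and a past horizon $\rho\ge\max\{1,\deg R_1,\dots,\deg R_S\}$. The controller observes the window $z_t=\mathrm{col}(w_{t-\rho},\dots,w_{t-1})$.

**Assumption 2 (Local data).** The columns of $H_i=\mathrm{col}(Z_P^i,U_F^i,Y_F^i)$ span the restriction of $\mathcal B_i$ to $[-\rho,L-1]$, arranged as past window, future inputs, and future outputs.

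Both assumptions hold throughout. We call any matrix satisfying Assumption 2 a *dictionary* of mode $i$. By [1], the Hankel matrix of a noise-free, uninterrupted, sufficiently exciting record of mode $i$ is a dictionary. Every other dictionary is obtained by recombining its columns, so choosing one requires no new experiment.

Let $\mathcal Z_i=\mathrm{im}\,Z_P^i$ and $\mathcal Z=\sum_i\mathcal Z_i$. Given $z\in\mathcal Z$, the controller solves

$$
\begin{aligned}
\underset{g,u,y}{\text{minimize}}\quad & J(u,y)+\lambda\|z\|\,r(g)+\lambda_2\|g\|^2\\
\text{s.t.}\quad & \sum_{i=1}^S H_iG_i=\mathrm{col}(z,u,y).
\end{aligned}\tag{2}
$$

Here $g=\mathrm{col}(G_1,\dots,G_S)$, $r$ is a norm, $\lambda>0$, and $\lambda_2\ge0$. The loss is $J=u^\top W_uu+y^\top W_yy$, with $W_u\succ0$ and $W_y\succeq0$. The two schemes of interest are:

- **CAP-DeePC:** $r(g)=\sum_i\|G_i\|$ and $\lambda_2=0$. The group weights of [7] are absorbed in the scaling of $H_i$.
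- **Elastic-DeePC:** $r(g)=\|g\|_1$, with any fixed $\lambda_2>0$.

Problem (2) is the problem of [7] for linear modes, with zero reference and no input/output constraints, except for the factor $\|z\|$. This factor makes the law scale-invariant. Constant weights are discussed in Remark 2.

**Lemma 1 (The DeePC law).** The first optimal input $u_0=\kappa(z)$ of (2) is unique and continuous on $\mathcal Z$, and

$$
\kappa(\alpha z)=\alpha\kappa(z)\qquad\forall\alpha\in\mathbb R. \tag{3}
$$

*Proof.* For $z\neq0$ the objective is convex, coercive in $g$, and strictly convex in $u$. For $z=0$ the optimal value is zero, so $u=0$. Multiplying $(z,g)$ by $\alpha$ multiplies the objective by $\alpha^2$, which gives (3).

Write $g=Z_P^\dagger z+h$, where $Z_P=[Z_P^1\cdots Z_P^S]$ and $h\in\ker Z_P$. The objective is jointly continuous in $(z,h)$, and its minimizers are locally bounded near any $z\ne0$. Limits of minimizers are therefore minimizers, and uniqueness of $u$ gives continuity. Continuity at the origin follows from (3). ∎

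If mode $i$ is active and $z_0\in\mathcal Z_i$, then $z_t\in\mathcal Z_i$ for all $t\ge0$ whatever the input, so (2) remains feasible.

**Definition 1 (Simultaneous stabilization).** Let $\gamma\in(0,1]$. A law $u_t=\kappa(z_t)$ *stabilizes the modes at rate $\gamma$* if there are $c>0$ and $\gamma_0\in(0,\gamma)$ such that, for every $i$ and $z_0\in\mathcal Z_i$, its closed loop with mode $i$ satisfies $\|z_t\|\le c\gamma_0^t\|z_0\|$. For $\gamma=1$ we simply say that it *stabilizes the modes*.

This requirement is natural when the partition of a piecewise linear system is unknown, since the set point may then lie inside any region. Our goal is to determine what (2) can achieve through the choice of $\rho$, $\lambda$, and the dictionaries. This offline choice may use the local models. Online, only (2) is solved, and it receives no mode information.

## III. Which local laws can shrinkage implement?

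Fix linear gains $K_i:\mathbb R^{n\rho}\to\mathbb R^m$, $i\in[S]$. For $x=\mathrm{col}(z,u,y)\in\mathrm{im}\,H_i$, define

$$
|x|_i^2=\|z\|^2+\|u_0-K_iz\|^2+\sum_{k=1}^{L-1}\|u_k\|^2. \tag{4}
$$

This is a Euclidean norm on $\mathrm{im}\,H_i$, since $(z,u)$ determines $y$. We call $H_i$ *whitened* if its columns are an orthonormal basis for this norm, so that $\|G_i\|=|H_iG_i|_i$. Writing $J(x)=J(u,y)$, let

$$
\beta=\max\{J(x):\ i\in[S],\ x\in\mathrm{im}\,H_i,\ |x|_i=1\}.
$$

For $z\in\mathcal Z_i$, the *nominal continuation* of $z$ is the element of $\mathrm{im}\,H_i$ with past $z$, first input $K_iz$, and later inputs zero. Its norm (4) equals $\|z\|$.

### A. Whitening & coherence

**Proposition 1 (Coherence of CAP-DeePC).** Consider CAP-DeePC with whitened dictionaries, and let $\delta\in(0,1]$. Suppose that $0\ne z\in\mathcal Z_i$ and $\mathrm{dist}(z,\mathcal Z_j)\ge\delta\|z\|$ for all $j\ne i$. If $\lambda>24\beta/\delta^2$, then every minimizer of (2) has $G_j=0$ for all $j\neq i$.

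*Proof.* See Appendix B. ∎

When no switch is required over the horizon, this is the property in [7, Definition 4], obtained with a weight that can be computed in advance.

**Remark 1 (Why whitening matters).** For arbitrary dictionaries, let $N_i(z)=\min\{\|G_i\|:Z_P^iG_i=z\}$. Suppose that $N_j(\bar z)<N_i(\bar z)$ at some $\bar z\in\mathcal Z_i\cap\mathcal Z_j$. For $z\in\mathcal Z_i$ near $\bar z$, the mixed penalty $N_j(\bar z)+N_i(z-\bar z)$ is below $N_i(z)$ by a fixed margin. CAP-DeePC is then incoherent on a fixed open subset of $\mathcal Z_i$ for all large $\lambda$. Whitening prevents this by making $N_i(z)=\|z\|$ for every mode.

### B. Gluing local gains

Near $\mathcal Z_i\cap\mathcal Z_j$, several selectors may be active. The next lemma shows that the windows they generate remain close to multiples of $z$.

**Lemma 2 (Almost parallel components).** Let $\eta\in(0,1]$. Consider either CAP-DeePC with whitened dictionaries and $\lambda\ge\beta/\eta$, or Elastic-DeePC with suitable dictionaries, depending on $\eta$, and $\lambda\ge2(\beta+3\lambda_2)/\eta$. Let $z\in\mathcal Z_i$, and let $z^j=Z_P^jG_j$ at a minimizer. Then $z^j=\theta_jz+e_j$ and

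$$
\kappa(z)-K_iz=v+\sum_j(K_j-K_i)z^j, \tag{5}
$$

where

$$
\sum_j|\theta_j|\le2,\qquad \sum_j\|e_j\|\le\sqrt{3\eta}\,\|z\|,\qquad\|v\|\le\sqrt{3\eta}\,\|z\|. \tag{6}
$$

*Proof.* The case $z=0$ is not needed below, and holds with the minimizer $g=0$. By scaling, let $\|z\|=1$, and put $x^j=H_jG_j$. We first show that

$$
\sum_j|x^j|_j\le1+\eta. \tag{7}
$$

For CAP-DeePC, the nominal continuation of $z$ costs at most $\beta+\lambda$, which gives (7).

For Elastic-DeePC, take as columns of $H_j$ finitely many $|\cdot|_j$-unit vectors whose symmetric convex hull contains the ball of radius $(1+\eta/2)^{-1}$. The nominal continuation then has a selector with $\|G_i\|_1\le1+\eta/2$, and costs at most $\beta+\lambda(1+\eta/2)+3\lambda_2$. Since $\sum_j|x^j|_j\le\|g\|_1$, (7) follows.

Now set $\theta_j=z^\top z^j$, $e_j=z^j-\theta_jz$, and $v_j=u_0^j-K_jz^j$, where $u_0^j$ is the first input of $x^j$. Identity (5) holds with $v=\sum_jv_j$. By (4), (7), and the triangle inequality in $\mathbb R^2$,

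$$
\Big(\sum_j|\theta_j|\Big)^2+\Big(\sum_j\sqrt{\|e_j\|^2+\|v_j\|^2}\Big)^2\le(1+\eta)^2\le1+3\eta .
$$

As $\sum_j\theta_j=1$, this proves (6). ∎

**Theorem 1 (Pairwise gluing).** For any $m$, $p$, and $S$, the following are equivalent.

(a) For all $i,j$, some linear map $K_{ij}$ agrees with $K_i$ on $\mathcal Z_i$ and with $K_j$ on $\mathcal Z_j$.

(b) For every $\varepsilon>0$, there are dictionaries and a weight $\lambda$ for which CAP-DeePC satisfies $\|\kappa(z)-K_iz\|\le\varepsilon\|z\|$ for all $i$ and $z\in\mathcal Z_i$.

(c) Statement (b) holds for Elastic-DeePC.

*Proof.* Assume (a). The map $K_j-K_{ij}$ vanishes at $z^j$, and $K_{ij}-K_i$ vanishes at $z$. Hence

$$
(K_j-K_i)z^j=(K_{ij}-K_i)e_j .
$$

By (5) and (6), $\|\kappa(z)-K_iz\|\le c\sqrt\eta\,\|z\|$ with $c$ independent of $\eta$. This proves (b) and (c).

Conversely, (b) or (c) gives $\|K_iz-K_jz\|\le2\varepsilon\|z\|$ on $\mathcal Z_i\cap\mathcal Z_j$ for every $\varepsilon$. The two gains thus agree on the intersection. They define a linear map on $\mathcal Z_i+\mathcal Z_j$, which we extend to $\mathbb R^{n\rho}$. ∎

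The restriction of $K_i$ to $\mathcal Z_i$ determines the closed loop of mode $i$. A single linear law must respect every linear dependence among $\mathcal Z_1,\dots,\mathcal Z_S$, whereas shrinkage must respect only their pairwise intersections.

## IV. When can shrinkage stabilize all the modes?

By Assumption 1, there is an $n\times m$ polynomial matrix $M_i$ with $\Pi M_i(0)=I$ whose columns form a basis of $V_i(\zeta)=\ker R_i(\zeta)$ at every $\zeta\in\mathbb C$ (see Appendix A).

**Definition 2 (Critical points).** A real number $\zeta$ is *pair-critical* if $M_i(\zeta)=M_j(\zeta)T$ for some $i,j$ and some matrix $T$ with $\det T<0$. For $p=1$, it is *hull-critical* if $0\in\mathrm{conv}\{R_1(\zeta),\dots,R_S(\zeta)\}$.

Two choices of $M_i$ differ by a unimodular factor of determinant one, so the first notion is well defined. It is the parity interlacing obstruction of [10], [11] in our notation. The second notion says that a convex combination of the models (1) has a pole at $1/\zeta$ that is cancelled in every input channel.

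**Theorem 2 (Attainable rates).** Fix $L$, $J$, and $\gamma\in(0,1]$. Consider either of the following cases.

- **Case I:** $m=1$, or $a_i^{-1}b_i-a_j^{-1}b_j$ has normal rank at least two for all $i\neq j$. Here "critical" means pair-critical.
- **Case II:** $p=1$. Here "critical" means hull-critical.

Then the following are equivalent.

(a) There is no critical point in $[-1/\gamma,1/\gamma]$.

(b) For some $\rho$, $\lambda$, and dictionaries, CAP-DeePC stabilizes the modes at rate $\gamma$.

(c) Statement (b) holds for Elastic-DeePC.

(d) For some $\rho$, a continuous law $\kappa:\mathcal Z\to\mathbb R^m$ satisfying (3) stabilizes the modes at rate $\gamma$.

Under (a), statement (b) holds for every sufficiently large $\rho$, with dictionaries whitened for suitable gains and all sufficiently large $\lambda$. Proposition 1 therefore applies to the same controller.

*Proof.* Lemma 1 shows that (b) and (c) each imply (d). Appendix C proves that (d) implies (a). Appendix D proves that (a) implies (b), (c), and the last claim. ∎

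By Lemma 1 and (d), no other norm $r$ in (2) stabilizes more families in these two cases.

**Corollary 1 (Two modes at a time).** Let $m=1$. Then CAP-DeePC, or Elastic-DeePC, can be tuned to stabilize all modes if and only if every two modes are stabilized by some linear law $u_t=Kz_t$. The past horizons are free in both statements.

**Corollary 2 (Generic families).** Fix $m\ge1$, $p\ge2$, any $S$, and a positive bound on the degrees in (1). For all coefficients outside a proper algebraic set, and every $\gamma\in(0,1]$, both schemes can be tuned to stabilize the modes at rate $\gamma$.

*Proof.* Both corollaries are proved in Appendix E. ∎

**Remark 2 (Constant weights).** Replace $\lambda\|z\|$ in (2) by a constant $\bar\lambda$, as in [7]. The estimates of Appendix D only require $\bar\lambda/\|z_t\|$ to exceed a fixed threshold at each step. Under (a), both schemes therefore achieve rate $\gamma$ from all $z_0\in\mathcal Z_i$ in a ball of radius proportional to $\bar\lambda$.

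For Elastic-DeePC, (a) is also necessary for such local stabilization. Its law is odd, continuous, and PWA with finitely many pieces [23], so near the origin it coincides with a law as in (d). We do not prove necessity for CAP-DeePC with a constant weight.

**Remark 3 (Slow switching).** Let $p=1$, and suppose two modes $i,j$ are distinct. Then $[M_i\;M_j]$ has normal rank $n$. No nonzero functional vanishes on both $\mathcal Z_i$ and $\mathcal Z_j$, so (2) is feasible for every window, with $\|\kappa(z)\|\le c\|z\|$. After a switch to mode $k$, identity (8) below returns the window to $\mathcal Z_k$ within a bounded number of steps. The stabilizing laws of Theorem 2 are thus exponentially stabilizing under any switching with a sufficiently long dwell time.

## V. Illustrative examples

*Three modes that no LTI controller stabilizes.* Consider

$$
y_t=\alpha y_{t-1}+u_{t-1},\qquad\alpha\in\{-5,0,5\},
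$$

so that $R_\alpha=[-\zeta,\ 1-\alpha\zeta]$ and $M_\alpha=\mathrm{col}(1-\alpha\zeta,\zeta)$. No convex combination of the rows $R_\alpha$ vanishes. By Theorem 2, both schemes can stabilize these modes at any rate.

Suppose that a proper LTI controller $k_1(\zeta)u+k_2(\zeta)y=0$, with $k_1(0)=1$, stabilized all three. The polynomials $\chi_\alpha=[k_1\;k_2]M_\alpha$ would have no zeros in the unit disc, and they satisfy

$$
\chi_5+\chi_{-5}=2\chi_0,\qquad\chi_{-5}-\chi_5=10\,\zeta k_1 .
$$

Thus $F=-\chi_{-5}/\chi_5$ would be holomorphic in the disc and omit $0$ and $1$, with $F(0)=-1$ and $|F'(0)|=10$. The sharp form of Landau's theorem [24], [25] states that a holomorphic function on the unit disc omitting $0$ and $1$ satisfies

$$
|F'(0)|\le2|F(0)|\big(\big|\log|F(0)|\big|+A_0\big),\qquad A_0=\frac{\Gamma(1/4)^4}{4\pi^2}<4.38 .
$$

This gives $10<8.76$, a contradiction. In particular, unconstrained DeePC with a fixed quadratic regularizer fails for every dataset, since its law is linear.

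Compatible gains can be written down. Take

$$
\chi_\alpha=\Big(1-\frac{\alpha}{17}\zeta-\frac{8\alpha^2}{289}\zeta^2\Big)^{17}=1-\alpha\zeta+\zeta^3\psi_\alpha(\zeta).
$$

This polynomial has no zeros in the closed unit disc, because $5/17+200/289<1$. It is the closed-loop polynomial of mode $\alpha$ under $u_t=-\psi_\alpha(\zeta)y_{t-2}$. With $\rho=33$, a window shared by two modes has $y_{t-33}=\dots=y_{t-2}=0$. All three gains vanish on such windows, so Theorem 1 applies.

*Families that shrinkage cannot stabilize.* The two modes $y_t=2y_{t-1}\pm u_{t-1}$ have the critical point $\zeta=1/2$. No program of the form (2) stabilizes both, whatever its norm, dictionaries, and horizons.

With two inputs, pairs no longer suffice. Let $y_t=2y_{t-1}+d_i^\top u_{t-1}$, where $d_1,d_2,d_3\in\mathbb R^2$ are pairwise independent and sum to zero. Modes $i$ and $j$ coincide when the input is restricted to the line spanned by a vector $h$ with $d_i^\top h=d_j^\top h=1$. Every pair therefore has a linear stabilizer. Yet $\zeta=1/2$ is hull-critical for the three modes together.

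## VI. Conclusions

For controllable linear modes with suitably recombined noise-free data, the convex program (2) approximates every list of local linear laws that is consistent in pairs. Its group lasso version does so coherently away from ambiguous windows. This yields exact real-axis criteria for simultaneous stabilization in the two cases of Theorem 2.

The results establish existence. The required past horizons, weights, and transients may be large, and we make no claim about rapidly switching trajectories. The exact stabilization criterion remains open when $m,p\ge2$ and some pair of transfer matrices differs in rank one.

## Appendix

### A. Useful notions on polynomial matrices

We use two standard facts.

**(F1)** By the Smith form, a polynomial matrix with full row rank at every $\zeta\in\mathbb C$ can be completed to a unimodular matrix. In particular, it has a polynomial right inverse. Completing $R_i$ and writing $\mathrm{col}(E_i,R_i)^{-1}=[M_i\;F_i]$ gives a basis $M_i(\zeta)$ of $V_i(\zeta)$ with

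$$
M_iE_i+F_iR_i=I. \tag{8}
$$

Since $a_i(0)=I$, the map $\Pi$ is injective on $V_i(0)$, and we can normalize $\Pi M_i(0)=I$.

**(F2)** Let $X\subset(\mathbb C\setminus\{0\})\times\mathbb C^N$ be constructible. Suppose its fibers over $\zeta$ have codimension at least two for all but finitely many $\zeta$, and at least one for the others. Then $\dim X<N$, so the projection of $X$ to $\mathbb C^N$ lies in a proper algebraic set. The real points of this set are nowhere dense in $\mathbb R^N$. To compute codimensions, recall that the $k\times l$ matrices of rank at most $s$ have codimension $(k-s)(l-s)$.

### B. Proof of Proposition 1

Let $\|z\|=1$. For a minimizer, put $x^j=H_jG_j$, $z^j=Z_P^jG_j$, $x=\sum_jx^j$, and $s=\sum_{j\ne i}|x^j|_j$. Comparison with the nominal continuation gives

$$
J(x)+\lambda\sum_j|x^j|_j\le\beta+\lambda .
$$

Since $\sum_j|x^j|_j\ge\sum_j\|z^j\|\ge1$ and $\lambda\ge\beta$, we obtain $J(x)\le\beta$ and $s\le2$.

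Let $x'$ be the nominal continuation in mode $i$ of $z-z^i\in\mathcal Z_i$. Then $|x'|_i\le s$, and $\tilde x=x^i+x'$ is feasible and uses only mode $i$. As $\sqrt J$ is a seminorm, $\sqrt{J(\tilde x-x)}\le2\sqrt\beta\,s$. Hence

$$
J(\tilde x)-J(x)\le4\beta s+4\beta s^2\le12\beta s .
$$

In the inner product of (4), the separation assumption gives

$$
\langle\tilde x,x'\rangle_i=\sum_{j\ne i}z^\top z^j\le\sqrt{1-\delta^2}\,s\le(1-\delta^2/2)s .
$$

By the Cauchy–Schwarz inequality and $|\tilde x|_i\ge1$,

$$
|\tilde x|_i=\frac{\langle\tilde x,x^i\rangle_i+\langle\tilde x,x'\rangle_i}{|\tilde x|_i}\le|x^i|_i+(1-\delta^2/2)s .
$$

Passing to $\tilde x$ therefore changes the objective by at most $(12\beta-\lambda\delta^2/2)s$. Optimality forces $s=0$. ∎

### C. Proof of Theorem 2: necessity

Assume (d), and extend $\kappa$ to $\mathbb R^{n\rho}$ by composing it with the orthogonal projection onto $\mathcal Z$. For real $|\zeta|\le1/\gamma$ and $v\in\mathbb R^n$, define

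$$
\sigma_\zeta(v)=\Pi v-\kappa\big(\mathrm{col}(\zeta^\rho v,\dots,\zeta v)\big).
$$

We claim that

$$
\sigma_\zeta(v)\ne0\qquad\text{whenever }0\neq v\in V_i(\zeta)\text{ for some }i. \tag{9}
$$

For $\zeta=0$, this holds because $\sigma_0=\Pi$. For $\zeta\ne0$, the sequence $w_t=\zeta^{-t}v$ belongs to $\mathcal B_i$. If $\sigma_\zeta(v)=0$, then (3) makes it a closed-loop trajectory. It satisfies $\|z_t\|\ge\gamma^t\|z_0\|>0$, contradicting Definition 1.

*Case I.* By (9), the maps $\ell\mapsto\sigma_\zeta(M_i(\zeta)\ell)$ of $\mathbb R^m$ vanish only at the origin. They depend continuously on $\zeta$ and equal the identity at $\zeta=0$. Each thus has Brouwer degree one on the unit ball. If $M_i(\zeta)=M_j(\zeta)T$, the map for $i$ is the map for $j$ composed with $T$. Hence $\det T>0$.

*Case II.* Define $\Phi_\zeta:\mathbb R^{m+1}\to\mathbb R^{m+1}$ by

$$
\Phi_\zeta(v)=\big(\sigma_\zeta(v),\ \min_iR_i(\zeta)v\big).
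$$

If the last entry is zero, then $v$ lies in some $V_i(\zeta)$. By (9), $\Phi_\zeta$ therefore vanishes only at the origin. Moreover,

$$
\Phi_0(u,y)=\big(u,\ y-\max_ib_i(0)u\big)
$$

is deformed to the identity, without creating zeros, by scaling the maximum to zero. Every $\Phi_\zeta$ thus has degree one, so its image contains a neighborhood of the origin. Some $v$ then satisfies $R_i(\zeta)v>0$ for all $i$, and $\zeta$ is not hull-critical. ∎

### D. Proof of Theorem 2: sufficiency

Assume (a). Write $I_\gamma=[-1/\gamma,1/\gamma]$, and let $\mathbb D_\gamma$ be the closed disc of radius $1/\gamma$. We close $m-1$ input channels with a common linear law, design the last channel pair by pair, and then apply Lemma 2.

Split $\Pi=\mathrm{col}(\Pi',\pi)$, where $\pi$ is the last row. Let $C$ be an $(m-1)\times n$ polynomial matrix with $C(0)=\Pi'$. Define the polynomial vectors $f_i$ by

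$$
xf_i=\det\big(\mathrm{col}(C,x)\,M_i\big)\qquad\text{for all rows }x. \tag{10}
$$

Then $R_if_i=0$, $Cf_i=0$, and $\pi f_i(0)=1$. Also, $f_i(\zeta)\ne0$ exactly when $C(\zeta)M_i(\zeta)$ has rank $m-1$. In that case, $\mathrm{col}(R_i,C)(\zeta)$ has full row rank and $f_i(\zeta)$ spans its kernel. For $m=1$, the matrix $C$ is empty and $f_i=M_i$.

**Lemma 3 (Reduction to one input).** The matrix $C$ can be chosen so that:

(i) $f_i(\zeta)\ne0$ for all $i$ and $\zeta\in\mathbb C$;

(ii) no $f_i(\zeta)$ is a negative multiple of an $f_j(\zeta)$ for $\zeta\in I_\gamma$.

*Proof.* Property (i) is automatic if $m=1$. For $m\ge2$, fix any polynomial matrix $C^0$ with $C^0(0)=\Pi'$, and let $C=C^0+\zeta P$ with $P$ constant. For $\zeta\ne0$, the affine map $P\mapsto C(\zeta)M_i(\zeta)$ is onto the complex $(m-1)\times m$ matrices. Rank deficiency has codimension two there. By (F2), (i) holds for generic real $P$.

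*Case I.* If $m=1$, then (ii) is assumption (a). Otherwise, take $C^0=\Pi'$, fix $i\ne j$, and let $\nu(\zeta)=\mathrm{rank}\,R_i(\zeta)M_j(\zeta)$. Since

$$
R_iM_j=a_i\big(a_j^{-1}b_j-a_i^{-1}b_i\big)\Pi M_j,
$$

we have $\nu\ge2$ except at finitely many points. The space $V_i(\zeta)\cap V_j(\zeta)$ has dimension $m-\nu(\zeta)$. For $\zeta\neq0$ with $\nu(\zeta)\ge1$, the set of $P$ for which $C(\zeta)$ is not injective on this space is empty or has codimension $\nu(\zeta)$.

By (F2), for generic $P$ the vectors $f_i(\zeta)$ and $f_j(\zeta)$ can thus be parallel only where $\zeta=0$ or $V_i(\zeta)=V_j(\zeta)$. At $\zeta=0$, (ii) follows from $\pi f_i(0)=\pi f_j(0)=1$. At the other points of $I_\gamma$ just listed, $M_i(\zeta)=M_j(\zeta)T$ with $\det T>0$. Then (10) gives $f_i(\zeta)=(\det T)f_j(\zeta)$, proving (ii).

*Case II.* By separation, each $\zeta\in I_\gamma$ admits a vector $v$ with $R_i(\zeta)v>0$ for all $i$. These inequalities persist nearby, and at $\zeta=0$ the last unit vector works. A partition of unity gives a continuous choice $v(\zeta)$ with this value at zero.

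Since $I_\gamma$ is an interval, there is a continuous $m\times n$ matrix $\hat C(\zeta)$ with kernel spanned by $v(\zeta)$ and with $\hat C(0)=\Pi$. As $v(\zeta)\notin V_i(\zeta)$, the determinant of $\hat CM_i$ never vanishes. It equals one at zero, so it is positive on $I_\gamma$. By Weierstrass approximation, we may take $\hat C$ polynomial while preserving this positivity and $\hat C(0)=\Pi$.

Write $\hat C=\mathrm{col}(C^0,\hat c)$ and, if $m\ge2$, take $P$ generic and small. Then (10) gives $\hat cf_i>0$ on $I_\gamma$ for all $i$, which implies (ii). ∎

**Lemma 4 (Pairwise controllers with common closed loops).** There are polynomials $\chi_i$ without zeros in $\mathbb D_\gamma$, and polynomial rows $k_{ij}$, such that

$$
k_{ij}(0)=\pi,\qquad k_{ij}f_i=\chi_i,\qquad k_{ij}f_j=\chi_j\qquad\forall i,j\in[S]. \tag{11}
$$

*Proof.* Let $\Delta_{ij}$ be the greatest common divisor of the $2\times2$ minors of $[f_i\;f_j]$. If all these minors vanish identically, then (i) and the normalization at zero give $f_i=f_j$. Identifying such indices, we may assume that $\Delta_{ij}\not\equiv0$ for $i\neq j$. Let $\mathcal N$ consist of zero and the roots of these polynomials, and let the positive integer $N$ exceed their degrees.

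*Local data.* For each $\omega\in\mathcal N$, group the indices according to the line spanned by $f_i(\omega)$. Choose constant complex rows $h_{i,\omega}$, equal within each group, such that

$$
h_{i,0}=\pi,\qquad h_{i,\bar\omega}=\overline{h_{i,\omega}},\qquad h_{i,\omega}f_i(\omega)\ne0 .
$$

By (ii), we can also arrange that $h_{i,\omega}f_i(\omega)>0$ when $\omega\in I_\gamma$. Hermite interpolation gives a real polynomial row $h_i$ congruent to $h_{i,\omega}$ modulo $(\zeta-\omega)^N$ for every $\omega\in\mathcal N$.

*Zero-free interpolation.* The polynomial $h_if_i$ is nonzero on $\mathcal N$ and positive on $\mathcal N\cap I_\gamma$. Its local logarithms at the points of $\mathcal N\cap\mathbb D_\gamma$ can thus be chosen symmetrically under conjugation. Interpolating them gives a real polynomial $\varphi$ such that $e^{\varphi}-h_if_i$ vanishes to order at least $N$ at these points.

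Put $\Omega=\prod_{\omega\in\mathcal N}(\zeta-\omega)^N$. The function $(e^\varphi-h_if_i)/\Omega$ is holomorphic on an open disc containing $\mathbb D_\gamma$. Its Taylor polynomials $\psi_l$ are real, and $h_if_i+\Omega\psi_l\to e^\varphi$ uniformly on $\mathbb D_\gamma$. For large $l$, the polynomial

$$
\chi_i=h_if_i+\Omega\psi_l
$$

therefore has no zeros in $\mathbb D_\gamma$, and $\chi_i(0)=1$.

*Controllers.* Let $i\ne j$. At every root $\omega$ of $\zeta\Delta_{ij}$ we have $h_{i,\omega}=h_{j,\omega}$, and the multiplicity of the root is at most $N$. Hence $\zeta\Delta_{ij}$ divides both $\chi_i-h_if_i$ and $\chi_j-h_if_j$.

Combining the adjugates of the $2\times2$ submatrices of $[f_i\;f_j]$ through Bézout's identity gives a polynomial matrix $Y$ with $Y[f_i\;f_j]=\Delta_{ij}I_2$. Then

$$
k_{ij}=h_i+\frac{[\,\chi_i-h_if_i\quad\chi_j-h_if_j\,]}{\Delta_{ij}}\,Y
$$

is polynomial and satisfies (11). Finally, take $k_{ii}=\pi+(\chi_i-\pi f_i)l_i$, where $l_i$ is a polynomial left inverse of $f_i$. ∎

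*The local gains.* For a polynomial matrix $X=\sum_{k=1}^{\rho}X_k\zeta^k$, let $\langle X\rangle$ be the linear map $z_t\mapsto\sum_kX_kw_{t-k}$. For $\rho$ large enough, define

$$
K_i=\big\langle\Pi-\mathrm{col}(C,k_{ii})\big\rangle .
$$

Let $A_i:\mathcal Z_i\to\mathcal Z_i$ be the closed-loop map of mode $i$ under $K_i$. A nonzero eigenvalue $1/\zeta$ of $A_i$ yields a complex trajectory $\zeta^{-t}v$, with $v\neq0$ in the kernel of $\mathrm{col}(R_i,C,k_{ii})(\zeta)$. Then $v$ is a multiple of $f_i(\zeta)$, so $\chi_i(\zeta)=0$. The spectral radius of $A_i$ is therefore less than $\gamma$.

The polynomial row $(k_{ii}-k_{ij})/\zeta$ annihilates $f_i$, so it is a rational combination of the rows of $\mathrm{col}(R_i,C)$. This matrix has a polynomial right inverse by (F1), so the coefficients are polynomial. The same argument applies to $(k_{jj}-k_{ij})/\zeta$. Subtracting the two expressions gives polynomial rows $\xi_{ij},\xi'_{ij},\mu_{ij}$ with

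$$
k_{ii}-k_{jj}=\zeta\xi_{ij}R_i+\zeta\xi'_{ij}R_j+\zeta\mu_{ij}C. \tag{12}
$$

Take $\rho$ at least as large as the sum of the degrees of the factors in each term of (12). The first $m-1$ rows of $K_j-K_i$ are zero, and its last row is $\langle k_{ii}-k_{jj}\rangle$. The functionals given by the first two terms of (12) vanish on $\mathcal Z_i$ and $\mathcal Z_j$, respectively. Thus, for $z\in\mathcal Z_i$ and $z^j=\theta_jz+e_j\in\mathcal Z_j$, the last entry of $(K_j-K_i)z^j$ equals

$$
\langle\zeta\xi_{ij}R_i+\zeta\mu_{ij}C\rangle e_j+\theta_j\langle\zeta\mu_{ij}C\rangle z. \tag{13}
$$

*The closed loop.* Apply either scheme of Lemma 2 with these gains, and let mode $i$ be active. All constants below are independent of $\eta$.

Put $d_t=\kappa(z_t)-K_iz_t$, so that $z_{t+1}=A_iz_t+B_id_t$ for a fixed matrix $B_i$ with range in $\mathcal Z_i$. The first $m-1$ entries of $d_t$ form the vector $C(\zeta)w_t$. By (5), (6), and (13), for all $t\ge0$,

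$$
\|C(\zeta)w_t\|\le\sqrt{3\eta}\,\|z_t\|,\qquad
\|d_t\|\le c\sqrt\eta\,\|z_t\|+2\max_j|\langle\zeta\mu_{ij}C\rangle z_t| .
$$

In particular $\|d_t\|\le c\|z_t\|$, so $\|z_t\|\le c\|z_0\|$ for $t\le\rho$. For $t\geq\rho$, the quantity $\langle\zeta\mu_{ij}C\rangle z_t$ is a fixed linear combination of the entries of $C(\zeta)w_s$ with $t-\rho\le s<t$. Hence

$$
\|d_t\|\le c\sqrt\eta\max_{t-\rho\le s\le t}\|z_s\|,\qquad t\ge\rho .
$$

Choose $0<\gamma_1<\gamma_0<\gamma$ with $\|A_i^t\|\le c\gamma_1^t$ for all $i$, and let $X_T=\max_{0\le t\le T}\gamma_0^{-t}\|z_t\|$. For $\rho\le t\le T$, variation of constants gives

$$
\|z_t\|\le c\gamma_1^{t-\rho}\|z_0\|+c\sqrt\eta\,X_T\sum_{s=\rho}^{t-1}\gamma_1^{t-1-s}\gamma_0^{s-\rho}.
$$

It follows that $X_T\le c\|z_0\|+c\sqrt\eta\,X_T$, with $c$ independent of $T$. For small $\eta$, we obtain $X_T\le2c\|z_0\|$ for all $T$. This proves (b), (c), and the last claim of the theorem. ∎

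### E. Proofs of Corollaries 1 and 2

*Corollary 1.* If every pair has a linear stabilizer, then (d)$\Rightarrow$(a), applied to each pair, excludes pair-critical points in $[-1,1]$. Theorem 2 then gives both schemes. Conversely, if either scheme stabilizes all modes, then (a) holds. By (11) and the eigenvalue argument of Appendix D, the linear law $\langle\pi-k_{ij}\rangle$ stabilizes modes $i$ and $j$. ∎

*Corollary 2.* For fixed $\zeta\neq0$ and $i\ne j$, evaluation maps the complex coefficients affinely onto all pairs $(R_i(\zeta),R_j(\zeta))$. Rank deficiency of $R_i(\zeta)$ has codimension $m+1\ge2$. The condition $\mathrm{rank}\,\mathrm{col}(R_i,R_j)(\zeta)\le p$ has codimension $pm\ge2$.

By (F2), generic modes are controllable and satisfy $V_i(\zeta)\ne V_j(\zeta)$ for all $\zeta\neq0$. Zero is never pair-critical, because $\Pi M_i(0)=I$. Finally, $\mathrm{col}(R_i,R_j)(1)$ generically has rank $p+\min\{m,p\}$, so the transfer matrices differ in normal rank $\min\{m,p\}$. Case I therefore applies, with no critical points. ∎
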